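# The Completability Transition in Noisy Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n\times n$ matrix of fixed rank $r$ cannot be recovered in full from $O(n)$ uniformly random entries, but part of it may be. Király, Theran and Tomioka conjectured that a positive fraction of the entries becomes completable at a sharp threshold, and that above it almost all of the $(r+1)$-core of the sampling graph is completable. We prove this conjecture for every $r\ge2$, and we compute the threshold and the fraction for every aspect ratio. Below the threshold, no missing entry is determined even up to finitely many values. Above it, a submatrix of explicit linear dimensions is determined uniquely. The same transition governs noisy estimation: at noise level $\sigma$, almost all of this submatrix can be estimated to within $O(\sigma)$, and no estimator achieves vanishing error on a larger fraction of the entries.

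## 1. Introduction

Matrix completion asks for the entries of a matrix $X\in\mathbb R^{n_1\times n_2}$, given possibly noisy observations at some of its positions. It is a basic model for collaborative filtering. The usual structural assumption is a factorization

$$X=UV,\qquad U\in\mathbb R^{n_1\times r},\quad V\in\mathbb R^{r\times n_2},\tag{1}$$

where the rows $u_i$ of $U$ and the columns $v_j$ of $V$ are the latent features of users and items. When $n_1,n_2\asymp n$ and positions are sampled uniformly, recovering all of $X$ takes order $n\log n$ observations, since otherwise some row is never seen.

Often each user rates only a bounded number of items on average. One can then ask which entries the data determine, and how many there are. Király, Theran and Tomioka [1] called the appearance of $\Omega(n^2)$ completable entries the *completability transition*. They conjectured that it has a sharp threshold, tied to the first algebraic dependence among the observations, and that almost all of the $(r+1)$-core is completable above it.

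This paper proves their conjecture. It also strengthens finite completability to unique completability and to stable estimation under noise.

### 1.1 Related Works

Recovery of the whole matrix is well understood. Convex methods go back to [2], and an optimal-order guarantee appears in [3]. The connection with rigidity theory [4] has led to sharp thresholds for generic matrices and tensors of fixed rank [5, 6]. All of these results need order $n\log n$ observations.

With $O(n)$ observations, [7, 8, 9] obtain a small average error when the constant is large, and [10] finds thresholds for spectral detection. At a fixed sampling density, these error bounds do not vanish with the noise, and they do not say which entries are determined. For $r=1$ the determined entries are given by the connected components of the sampling graph [1, 4].

The closest analogue is the emergence of a giant rigid component in a random graph. In the plane it was located by Kasiviswanathan, Moore and Theran [11] using Laman's theorem, which has no known counterpart for completion in general rank. Higher dimensions are discussed in [12]. We understand that a recent preprint of Y. Peled treats that rigidity transition through local weak limits, although we have not been able to consult it.

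We claim no novelty for the method of our rank computation (Lemma 2), which adapts Bordenave, Lelarge and Salez [13] and Linial and Peled [14]. The proofs of uniqueness and stability draw on four other ideas:

- redundancy can turn finitely many solutions into one [15];
- dimension counts govern sensitivity to small noise [16];
- integrality bounds a determinant from below [17];
- sprinkling rules out sparse cuts [18].

### 1.2 Specific Contributions

We determine the threshold and the limiting fraction of completable entries for all ranks $r\ge2$ and all aspect ratios. We show that finite and unique completability have the same threshold and the same limiting fraction. For a general class of noise distributions, we prove that this fraction can be estimated with error proportional to the noise level. A matching converse holds for every estimator, even one given noiseless data.

### 1.3 Preliminaries

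We view a set $E$ of positions as a bipartite graph on the rows and columns, and write $X_E=(X_e)_{e\in E}$. Let $\theta=(U,V)\in\mathbb R^D$, where $D=r(n_1+n_2)$, and let $\theta_v\in\mathbb R^r$ be the factor of vertex $v$. We call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb Q$.

A *completion* is a complex matrix of rank at most $r$ that agrees with $X$ on $E$. An entry is *finitely completable* if it takes finitely many values over all completions. It is *uniquely completable* if it takes only one.

Let $J_E$ be the Jacobian of $\theta\mapsto X_E$. Its row for the edge $vw$ has $\theta_w$ in block $v$ and $\theta_v$ in block $w$. Write $\operatorname{rk}E$ for its rank at generic $\theta$. *Independent sets*, *bases* and *circuits* (minimal dependent sets) refer to these rows. The nullity of a graph is $r$ times its number of vertices, minus its rank. We use two known facts.

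**(F1)** For generic $\theta$, the entry $e$ is finitely completable if and only if $\operatorname{rk}(E\cup e)=\operatorname{rk}E$, if and only if $X_e$ is algebraic over $\mathbb Q(X_E)$ [1].

Suppose $f$ is a rational-coefficient polynomial in finitely completable entries. After clearing denominators, the minimal equation of $f(X)$ over $\mathbb Q(X_E)$ is an identity in $\theta$. Hence $f(X')$ solves it for every completion $X'$. In particular, $f(X')$ is algebraic over $\mathbb Q(X_E)$, and is nonzero if $f(X)\neq0$.

**(F2)** A subset of $\mathbb R^D$ defined by equations of degree at most two has at most $3^D$ connected components [19].

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. A real random variable with second moment at most $s^2$ has $h\le\log s+O(1)$. An integer-valued one has $H\le\log(1+s)+O(1)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

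## 2. Problem Statement and Recovery Result

Fix $r\ge2$ and $\alpha,c>0$, and let $n_1=n$ and $n_2=\lfloor\alpha n\rfloor$. The sampling graph $G$ contains each position independently with probability $c/n$. We observe $G$ and $Y_G$, where

$$Y=X+\sigma\Xi .$$

The coordinates of $\theta$ are i.i.d., as are the entries of $\Xi$. Both laws have a bounded density and finite variance, and $G,\theta,\Xi$ are independent. In particular, $\theta$ is generic almost surely. Statements about completability refer to the noiseless values $X_G$.

Define

$$F(\lambda)=\mathbb P(\mathrm{Poi}(\lambda)\ge r),\qquad F_+(\lambda)=\mathbb P(\mathrm{Poi}(\lambda)\ge r+1).$$

Let $(x,y)$ be the largest solution in $[0,1]^2$ of

$$x=F(\alpha cy),\qquad y=F(cx),\tag{2}$$

and put

$$\Delta(c)=\alpha c\,xy-r\big[F_+(\alpha cy)+\alpha F_+(cx)\big].\tag{3}$$

The threshold and the limiting fraction are

$$c^*=\inf\{c:\Delta(c)>0\},\qquad \phi(c)=\begin{cases}0,&c<c^*,\\ xy,&c>c^*.\end{cases}$$

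For $\sigma>0$, our estimator is $X'=U'V'$, where $\theta'=(U',V')$ is one draw from the posterior law of $\theta$ given $(G,Y_G)$.

**Theorem 1.** *Let $c\ne c^*$, and let $e$ be an independent, uniformly random position.*

*(a) If $c<c^*$, then w.h.p. no unobserved entry is finitely completable.*

*(b) If $c>c^*$, then w.h.p. some submatrix with $(x+o(1))n_1$ rows and $(y+o(1))n_2$ columns is uniquely completable, and only $o(n^2)$ entries outside it are finitely completable.*

*(c) If $c>c^*$, then for every $\delta>0$ there is $C_\delta$ such that, for every $\sigma\in(0,1]$,*

$$\liminf_{n\to\infty}\ \mathbb P\big(|X'_e-X_e|\le C_\delta\,\sigma\big)\ \ge\ \phi(c)-\delta .$$

*(d) There is $C$ such that, for every $\sigma\ge0$, every $\tau\in(0,\frac12)$ and every estimator $\widehat X$,*

$$\limsup_{n\to\infty}\ \mathbb P\big(|\widehat X_e-X_e|\le\tau\big)\ \le\ \phi(c)+\frac{C}{\sqrt{\log(1/\tau)}} .$$

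Three remarks help to interpret the theorem.

First, $\Delta$ is the number of equations minus the number of unknowns, per row, in the $(r+1)$-core of the local limit of $G$. The transition therefore occurs when this count changes sign.

Second, parts (c) and (d) show that $\phi(c)$ is exactly the fraction of entries whose error can be made to vanish with the noise. The limit $n\to\infty$ is taken first, so the noise need not shrink with the dimension.

Third, the result is information-theoretic. The recoverable rows and columns can be found from $G$ by a local rule, given below, but we do not claim that the posterior can be sampled efficiently.

### 2.1 Implications for Square Matrices

The $(r+1)$-core of $G$ is its largest subgraph of minimum degree at least $r+1$. The following corollary contains the conjecture of [1].

**Corollary 1.** *Let $\alpha=1$, and let $\lambda$ be the unique positive root of $\lambda F(\lambda)=2rF_+(\lambda)$. Then $c^*=\lambda/F(\lambda)$, and $\phi$ jumps from $0$ to $F(\lambda)^2$ at $c^*$.*

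*For $c<c^*$, w.h.p. $G$ contains no circuit and no unobserved entry is finitely completable. For $c>c^*$, w.h.p. $G$ contains a circuit, its $(r+1)$-core has $\Omega(n)$ vertices, and all but $o(n)$ of them index a uniquely completable submatrix.*

| Rank $r$ | Threshold $c^*$ (observations per row) | Fraction determined just above $c^*$ |
|---|---|---|
| 2 | 3.588 | 0.56 |
| 3 | 5.755 | 0.78 |
| 4 | 7.843 | 0.87 |

For example, at rank two, an average of $3.5$ observations per row determines no missing entry, while $3.6$ determines more than half of the matrix. These thresholds coincide with the orientability thresholds of random graphs [20].

## 3. Proofs

### 3.1 Proof of Theorem 1

We first compute the rank of $G$. This gives (a) and, together with an entropy bound, (d). Above the threshold, we confine typical recoverable entries to short lists of values. We then use single edges to eliminate the wrong values locally, and join the local solutions by expansion.

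Constants $C$ may depend on $r,\alpha,c$ and the two densities, but not on $n$ or $\sigma$. All arguments remain valid if $n_1$ and $n_2$ are changed by $O(1)$.

#### The fixed-point equations

For arbitrary $x,y$, put $\lambda_1=\alpha cy$ and $\lambda_2=cx$, let $Z_k\sim\mathrm{Poi}(\lambda_k)$, and define

$$\Psi(x,y)=\mathbb E(r-Z_1)_++\alpha\,\mathbb E(r-Z_2)_+-\alpha c(1-x)(1-y).$$

Write $\Psi_0=\Psi(0,0)=r(1+\alpha)-\alpha c$. Also let

$$\kappa(\lambda)=\frac{\lambda F'(\lambda)}{F(\lambda)}=\frac{r\,\mathbb P(\mathrm{Poi}(\lambda)=r)}{\mathbb P(\mathrm{Poi}(\lambda)\ge r)} .$$

This function decreases strictly from $r$ to $0$.

**Lemma 1.** *There is $c_0$ with $0<c_0<c^*<\infty$ such that, for $c>c_0$, the largest solution of (2) is positive, smooth and increasing in $c$, and satisfies $\kappa(\lambda_1)\kappa(\lambda_2)<1$. For every $c$, we have $\Delta(c)_+=\alpha\int_0^c\phi$, and every solution of (2) has $\Psi\le\Psi_0+\Delta(c)_+$.*

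*Proof.* Let $g(y)=F(cF(\alpha cy))$. Positive solutions of (2) correspond to zeros of $t\mapsto\log g(\exp t)-t$. The derivative of this function is $\kappa(\lambda_1)\kappa(\lambda_2)-1$, evaluated at $y=\exp t$ and $x=F(\alpha cy)$. It decreases strictly from $r^2-1$ to $-1$. So the function is strictly concave and tends to $-\infty$ at both ends.

Its maximum increases strictly with $c$. The maximum is negative for small $c$, because $g(y)\le\alpha c^2y$, and positive for large $c$. Hence there is $c_0$ with no positive solution below it, one at $c_0$, and two solutions $y_-<y_+$ above it. The derivative is negative at $y_+$, and the implicit function theorem gives the stated properties of the largest solution. That solution is also right-continuous at $c_0$.

The identity

$$\mathbb E(r-\mathrm{Poi}(\lambda))_+=r(1-F_+(\lambda))-\lambda(1-F(\lambda))$$

shows that $\Psi=\Psi_0+\Delta$ at the largest solution. Moreover,

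$$\partial_x\Psi=\alpha c\,(F(cx)-y),\qquad \partial_y\Psi=\alpha c\,(F(\alpha cy)-x).$$

Along the curve $x=F(\alpha cy)$, the derivative of $\Psi$ therefore has the sign of $g(y)-y$. It is negative up to the first positive solution, so $\Psi<\Psi_0$ there. This proves the last assertion and shows that $\Delta(c_0)<0$.

At a solution, both partial derivatives vanish and $\partial_c\Psi=-\alpha(1-xy)$. Thus $\Delta'=\alpha xy$ on $(c_0,\infty)$, which gives the remaining claims. ∎

#### The local limit and the rank

In the *Poisson tree*, each row vertex has $\mathrm{Poi}(\alpha c)$ column children and each column vertex has $\mathrm{Poi}(c)$ row children.

Let $\ell=\lfloor\log\log n\rfloor$. Breadth-first exploration couples the radius-$2\ell$ neighborhoods of finitely many random vertices with independent Poisson trees, with probability $1-o(1)$. The neighborhood of an edge similarly consists of two independent trees joined at their roots. Normalized counts of vertices and edges with a given local property therefore converge in $L^1$. We also use the standard bound $\sum_v\deg(v)^2\le Cn$, which holds w.h.p. and in expectation.

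In any graph, call every directed edge *$0$-supported*. Call $w\to v$ *$(t+1)$-supported* if at least $r$ edges $z\to w$ with $z\ne v$ are $t$-supported. In $G$, define:

- $W$, the set of vertices with at least $r$ incoming $\ell$-supported edges;
- $S$, the set of vertices with at least $r+1$ such edges.

Both sets grow when edges are added. We write $e\subset W$ if both endpoints of $e$ lie in $W$.

On the tree, call an edge *supported* if it is $t$-supported for all $t$, and define $W$ and $S$ using supported edges. Being $t$-supported is a decreasing property in $t$, so the local convergence extends to these sets.

Iterating (2) from $(1,1)$ shows that a row root has $Z_1$ supported incoming edges and a column root has $Z_2$, with $(x,y)$ the largest solution. Thus $W$ contains asymptotic fractions $x$ of the rows and $y$ of the columns. On the tree, an edge has both ends in $S$ exactly when it is supported in both directions. Each vertex of $S$ therefore has at least $r+1$ neighbors in $S$.

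**Lemma 2.** $\ \limsup_n\mathbb E\operatorname{null}(G)/n\le\Psi_0+\Delta(c)_+$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $\ker J_G$, so that $\operatorname{null}(G)=\sum_v\operatorname{tr}\Pi_{vv}$. For $a\in\mathbb R^r$, the number $a^\top\Pi_{vv}a$ is the squared distance from $a$, placed in block $v$, to the row space of $J_G$. Keeping only the edges within depth $t$ of $v$ can only increase this distance.

On a rooted tree, let $\Gamma_v^{(t)}$ be the matrix of this squared distance for the depth-$t$ subtree below $v$. Then $\Gamma^{(0)}_v$ is the identity. Minimizing first over the coefficients of the deeper edges gives

$$a^\top\Gamma_v^{(t+1)}a=\inf_{b}\Big\{\big\|a-\sum_wb_w\theta_w\big\|^2+\sum_wb_w^2\,\theta_v^\top\Gamma_w^{(t)}\theta_v\Big\},$$

where $w$ runs over the children of $v$. These matrices decrease to limits $\Gamma_v$. The limits satisfy the same recursion, because infima commute. By local convergence,

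$$\limsup_n\mathbb E\operatorname{null}(G)/n\le\mathbb E\operatorname{tr}\Gamma_{\rm row}+\alpha\,\mathbb E\operatorname{tr}\Gamma_{\rm col}.\tag{4}$$

Put $s_w=\theta_v^\top\Gamma_w\theta_v$. Since $\theta_v$ has a density and is independent of $\Gamma_w$, almost surely $s_w=0$ exactly when $\Gamma_w=0$. Let $Z$ count these children.

If $Z\ge r$, their factors span $\mathbb R^r$ and $\Gamma_v=0$. If $Z<r$, let $P$ project onto the orthogonal complement of their factors. Then

$$\Gamma_v=P\Big(\mathrm{Id}+\sum_{s_w>0}\frac{P\theta_w\theta_w^\top P}{s_w}\Big)^{-1}P\neq0 .\tag{5}$$

So $\tilde x=\mathbb P(\Gamma_{\rm row}=0)$ and $\tilde y=\mathbb P(\Gamma_{\rm col}=0)$ solve (2).

Let $\Gamma_{v\setminus w}$ be the matrix obtained after removing the child $w$, and put $s'_w=\theta_w^\top\Gamma_{v\setminus w}\theta_w$. Equation (5) gives

$$\operatorname{tr}\Gamma_v+\sum_{s_w>0}\frac{\theta_w^\top\Gamma_v\theta_w}{s_w}=r-Z .$$

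By the Sherman–Morrison formula,

$$\operatorname{tr}\Gamma_v=(r-Z)_+-\sum_{s_w>0}\frac{s'_w}{s_w+s'_w}.\tag{6}$$

This also holds when $Z\ge r$, since every term then vanishes.

Join independent row and column trees by an edge, and let $s,s'$ be the two quantities attached to this edge as seen from the row. By the Poisson size-biasing identity, the sums in (6) contribute the following amount to be subtracted in (4):

$$\alpha c\,\mathbb E\Big[\mathbf 1_{s>0}\frac{s'}{s+s'}+\mathbf 1_{s'>0}\frac{s}{s+s'}\Big]=\alpha c\,\mathbb P(s>0,\,s'>0)=\alpha c(1-\tilde x)(1-\tilde y).$$

The right side of (4) is thus $\Psi(\tilde x,\tilde y)$, and Lemma 1 applies. ∎

**Lemma 3.** *We have $\mathbb E\operatorname{rk}G/n\to\alpha\int_0^c(1-\phi)$. For $c\ne c^*$, the probability that $e$ is finitely completable from $G\setminus e$ tends to $\phi(c)$. For $c>c^*$, $\mathbb E\operatorname{null}(G[W])=o(n)$.*

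*Proof.* In the local limit, the endpoints of an edge have independent numbers $Z_1,Z_2$ of other supported incoming edges. Both endpoints lie in $W$ exactly when $\min(Z_1,Z_2)\ge r-1$ and $\max(Z_1,Z_2)\ge r$. Using $\lambda_k\mathbb P(Z_k=r-1)=r\mathbb P(Z_k=r)$, we obtain

$$\frac{|G[W]|-r|W|}{n}\to\alpha c\big[xy+y\mathbb P(Z_1=r-1)+x\mathbb P(Z_2=r-1)\big]-r(x+\alpha y)=\Delta(c)\tag{7}$$

in $L^1$, where $|G[W]|$ counts edges. Each edge contributes at most one to the rank, so

$$\operatorname{null}(G)\ge D-|G|,$$

$$\operatorname{null}(G)\ge D-|G|+\big(|G[W]|-r|W|\big)+\operatorname{null}(G[W]).$$

Since $\mathbb E(D-|G|)/n\to\Psi_0$, Lemmas 1 and 2 give the first and third assertions.

Let $\phi_n(c)$ be the probability in the second assertion. It increases with $c$. By (F1), the derivative of $\mathbb E\operatorname{rk}G$ in $c$ is $(n_1n_2/n)(1-\phi_n(c))$. Derivatives of convergent concave functions converge wherever the limit is differentiable, so $\phi_n(c)\to\phi(c)$. ∎

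#### Proof of part (a)

Choose $c<c'<c^*$. Sample $G'$ with parameter $c'$, and obtain $G$ by keeping each edge with probability $c/c'$.

At each vertex of a circuit, the factors of its neighbors in the circuit are linearly dependent. A circuit therefore has minimum degree at least $r+1\ge3$. If it has $s$ vertices, then $s\ge6$, and after deleting one edge it still has at least $4s/3$ edges.

For a small enough $\eta>0$, the expected number of sets of $s\le\eta n$ vertices that span at least $4s/3$ edges of $G'$ is at most

$$\sum_{6\le s\le\eta n}(Cn/s)^s(Cs/n)^{4s/3}=o(1).\tag{8}$$

So w.h.p. every circuit with at most one edge outside $G'$ has more than $\eta n$ vertices and more than $\eta n$ edges in $G'$. By Lemma 3, the expected number of edges lying in circuits of $G'$ is $\phi_n(c')\,\mathbb E|G'|=o(n)$. Hence $G'$ is independent w.h.p.

On these events, no edge of $G'\setminus G$ is finitely completable from $G$. For $e\notin G'$, the set $G'\cup e$ contains at most one circuit. The entry $e$ can be finitely completable from $G$ only if all other edges of that circuit are kept. This has probability at most $(c/c')^{\eta n}$, and a union bound over $e$ finishes the proof. ∎

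#### An entropy bound and the proof of part (d)

**Lemma 4.** *For every independent set $B$, the vector $X_B$ has a density and $h(X_B)\ge-Cn$.*

*Proof.* Choose $D-|B|$ coordinates $\theta_T$ so that the map $\Phi(\theta)=(X_B,\theta_T)$ has Jacobian determinant $P\not\equiv0$. The polynomial $P$ has integer coefficients. Its degree in any coordinate of $\theta_v$ is at most $\deg_B(v)$. Its individual degrees therefore sum to at most $2r|B|\le Cn$.

A real variable $\zeta$ with bounded density satisfies $\mathbb E\log|\zeta-z|\ge-C$, uniformly in $z\in\mathbb C$. Factor $P$ in its last variable, apply this bound to each root, and repeat with the leading coefficient. The process ends at a nonzero integer, so $\mathbb E\log|P(\theta)|\ge-Cn$.

Let $p$ be the density of $\theta$. At a regular value $z$, the density of $\Phi(\theta)$ is

$$\sum_{\vartheta\in\Phi^{-1}(z)}\frac{p(\vartheta)}{|P(\vartheta)|}.$$

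By (F2), the sum has at most $3^D$ terms. After normalization, these terms are the conditional probabilities of the preimages. Hence

$$h(\Phi(\theta))=h(\theta)+\mathbb E\log|P(\theta)|-H(\theta\mid\Phi(\theta))\ge-Cn .$$

Finally, $h(X_B)\ge h(\Phi(\theta))-h(\theta_T)\ge-Cn$. ∎

To prove (d), condition on $\Xi$ and on the estimator's randomness, so that $\widehat X$ is a function of $(G,X_G)$. Enlarge $G$ to a graph $G^+$ with parameter $c+\varepsilon$. Each missing position is then added independently, with probability at least $\varepsilon/n$. Fix both graphs, take a basis $B_0$ of $G$, and extend it by $B_1\subset G^+\setminus G$ to a basis of $G^+$.

By Sard's theorem, $X_{B_0}$ is almost surely a regular value. On its fiber, the rows of $J_{B_0}$ span those of $J_G$, because the rank of $J_G$ never exceeds its generic value. So $X_G$ is constant on each connected component of the fiber. By (F2), it takes at most $3^D$ values given $X_{B_0}$. Lemma 4 yields

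$$h(X_{B_1}\mid X_G)\ge h(X_{B_0\cup B_1})-h(X_{B_0})-D\log3\ge-Cn .$$

Let $\pi_e$ be the conditional probability that $|\widehat X_e-X_e|\le\tau$. It does not depend on $G^+\setminus G$. Apply Gibbs' inequality to the equal mixture of the standard Gaussian and the uniform law on $[\widehat X_e-\tau,\widehat X_e+\tau]$. This gives

$$h(X_e\mid X_G)\le C-\pi_e\log(1/\tau).$$

By subadditivity, $\sum_{e\in B_1}\pi_e\le Cn/\log(1/\tau)$.

By Lemma 3, the expected number of added positions outside $B_1$ is at most $\alpha\varepsilon n\,\phi(c+\varepsilon)+o(n)$. Taking expectations, and noting that $G$ covers a vanishing fraction of all positions, we get

$$\limsup_n\mathbb P(|\widehat X_e-X_e|\le\tau)\le\phi(c+\varepsilon)+\frac{C}{\varepsilon\log(1/\tau)} .$$

The function $\phi$ is Lipschitz near $c$. For small $\tau$, take $\varepsilon=(\log(1/\tau))^{-1/2}$. For the remaining $\tau$, enlarge $C$. ∎

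#### Short lists

From now on $c>c^*$.

**Lemma 5.** *The probability that $e\subset W$ and $e$ is not finitely completable tends to zero. Moreover, for each $\delta>0$ there is $L$ with the following property. For every $\sigma\in(0,1]$ there are lists $\Lambda_e$ of at most $L$ numbers, depending only on $(G,Y_G)$, such that*

$$\limsup_n\mathbb P\big(e\subset W,\ \operatorname{dist}(X_e,\Lambda_e)>\sigma\big)\le\delta .$$

*Proof.* For fixed $E$ and $e$, define

$$\iota_E(e)=\begin{cases}\operatorname{rk}(E\cup e)-\operatorname{rk}E,&\sigma=0,\\ I(\theta;Y_e\mid Y_E),&\sigma>0.\end{cases}$$

In both cases $\iota_E(e)$ is nonnegative and nonincreasing in $E$. For $\sigma>0$ and $e\notin E$, this follows from $\iota_E(e)=h(Y_e\mid Y_E)-h(\sigma\Xi_e)$.

Let $G_0$ have parameter $c-\varepsilon>c^*$. Write $W_0$ for its set $W$, and put $k=\operatorname{null}(G_0[W_0])$. By Lemma 3, $\mathbb Ek=o(n)$. Fix $G_0$, and let $E'$ be any set of at most $\alpha cn$ new positions inside $W_0$. Adding $E'$ raises the rank by at most $k$. We claim that also

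$$I(\theta;Y_{E'}\mid Y_{G_0})\le Cn+k\log(1/\sigma).\tag{9}$$

Let $B$ be a basis of $G_0[W_0]$, so $|B|=r|W_0|-k$. The left side of (9) is at most $I(\theta;Y_{B\cup E'})-I(\theta;Y_B)$. By Lemma 4,

$$I(\theta;Y_B)\ge h(X_B)-h(\sigma\Xi_B)\ge|B|\log(1/\sigma)-Cn .$$

For the other term, round the factors on $W_0$ to multiples of $\sigma$. The rounded factors have entropy at most $r|W_0|\log(1/\sigma)+Cn$. Their inner products $\bar X_f$ satisfy $\mathbb E(Y_f-\bar X_f)^2\le C\sigma^2$. Therefore

$$I(\theta;Y_{B\cup E'})\le r|W_0|\log\frac1\sigma+Cn+\sum_{f\in B\cup E'}\big[h(Y_f-\bar X_f)-h(\sigma\Xi_f)\big].$$

Each bracket is at most $C$, which proves (9).

Now draw $t=\lfloor\alpha\varepsilon n/2\rfloor$ independent uniform positions, and let $G_1$ be their union with $G_0$. We can couple the graphs so that $G_0\subset G$ always and $G_1\subset G$ w.h.p. Telescope $\iota$ over the drawn positions that lie inside $W_0$. By monotonicity,

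$$t\,\mathbb E\big[\mathbf 1_{e\subset W_0}\,\iota_{G_1}(e)\big]\le\begin{cases}o(n),&\sigma=0,\\ Cn+o(n)\log(1/\sigma),&\sigma>0.\end{cases}$$

Also, $\mathbb P(e\subset W,\ e\not\subset W_0)\to\phi(c)-\phi(c-\varepsilon)$, which tends to zero with $\varepsilon$. This proves the first assertion. By Markov's inequality, it also gives $L_0$, independent of $\sigma$, such that

$$\limsup_n\mathbb P(e\subset W,\ \iota_G(e)>L_0)\le\delta/2 .$$

Fix $G$ and $e$ with $\iota_G(e)\le L_0$. The integer $\lfloor X_e/\sigma\rfloor-\lfloor Y_e/\sigma\rfloor$ has bounded second moment, so

$$H(\lfloor X_e/\sigma\rfloor\mid Y_G)\le\iota_G(e)+H(\lfloor X_e/\sigma\rfloor\mid Y_e)\le L_0+C .$$

Let $\Lambda_e$ consist of the $L$ most likely values of $\sigma\lfloor X_e/\sigma\rfloor$ given $Y_G$. Every other value has conditional probability at most $1/L$. The list thus fails with probability at most $(L_0+C)/\log L$, which is below $\delta/2$ for large $L$. ∎

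#### Eliminating wrong candidates

Write $\zeta=O_P(\sigma)$ if, for every $\delta>0$, there is $C_\delta$ such that $\limsup_n\mathbb P(\|\zeta\|>C_\delta\sigma)\le\delta$ for every $\sigma\in(0,1]$.

The posterior draw satisfies

$$(G,Y_G,\theta')\overset{d}{=}(G,Y_G,\theta).\tag{10}$$

Consider a fixed-radius neighborhood of a random vertex or edge. Its size is tight, meaning bounded in probability. So are the norms of its factors, and the inverses of all $r\times r$ matrices formed from distinct factors. By (10), the same holds for $\theta'$, uniformly in $\sigma$. Multiplying by such quantities preserves $O_P(\sigma)$. Equation (10) also shows that $X'-X=O_P(\sigma)$ on the observed entries in the neighborhood.

Let $N_v$ be the set of neighbors of $v$ in $S$.

**Lemma 6.** *Fix a row $i$ and a column $j$, and condition on $ij\in G$. With probability $1-o(1)$, if $i,j\in S$ then the block $N_j\times N_i$ is uniquely completable. For $\sigma>0$,*

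$$\mathbf 1_{i,j\in S}\,(X'-X)_{N_j\times N_i}=O_P(\sigma).$$

*Proof.* Let $G^-$ be $G$ with the vertices $i$ and $j$ deleted. Outside an event of probability $o(1)$, the local limit shows the following. If $i,j\in S$, then $N_j\setminus i$ and $N_i\setminus j$ each have at least $r$ elements, and all of these lie in the set $W(G^-)$.

The entries of $N_j\times N_i$ in row $i$ or column $j$ are observed. So it suffices to treat the blocks $K\times K'$, where $K\subset N_j\setminus i$ and $K'\subset N_i\setminus j$ have size $r$. The number of these blocks is tight.

The edges at $i$ and $j$ are independent of $(G^-,\theta,\Xi)$. Hence the expected number of positions in these blocks at which Lemma 5 fails for $G^-$ is at most $\alpha c^2$ times its failure probability.

Every matrix $X'$ of rank at most $r$ with $X'_{KK'}$ invertible satisfies

$$X'_{ij}=X'_{iK'}\,(X'_{KK'})^{-1}X'_{Kj}.\tag{11}$$

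For an invertible $r\times r$ matrix $A$, put $Q_A=V_{K'}A^{-1}U_K-\mathrm{Id}$. Then

$$X_{iK'}A^{-1}X_{Kj}-X_{ij}=u_iQ_Av_j,\qquad X_{KK'}-A=U_KQ_AU_K^{-1}A.\tag{12}$$

*Noiseless case.* By Lemma 5, w.h.p. all the blocks are finitely completable from $G^-$. Let $X'$ be any completion from $G$, and put $A=X'_{KK'}$. By (F1), $A$ is invertible and its entries are algebraic over $\mathbb Q(X_{G^-})$.

Equations (11) and (12) give $u_iQ_Av_j=0$. The entries of $Q_A$ are algebraic over the field generated by the factors of vertices other than $i,j$. The coordinates of $u_i$ and $v_j$ are algebraically independent over that field. Thus $Q_A=0$ and $A=X_{KK'}$.

*Noisy case.* Fix a failure probability $\delta$. By Lemma 5, (10) and tightness, there is $L$ such that the following statements hold with probability at least $1-\delta-o(1)$:

- There are at most $L$ blocks, and all the factor norms and inverses above are at most $L$.
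- On the edges at $i$ and $j$, we have $|X'-X|\le L\sigma$.
- Each $X'_{KK'}$ is entrywise within $\sigma$ of a matrix $A$ from a list of at most $L$ matrices determined by $(G,Y_{G^-})$.

If $\sigma$ exceeds a small constant depending on $L$, the conclusion follows from the norm bounds. Otherwise $A$ has a bounded inverse, and (11) and (12) give

$$|u_iQ_Av_j|\le C_L\,\sigma .$$

The whole list of matrices $Q_A$ is independent of $(u_i,v_j)$. By compactness and absolute continuity,

$$\sup_{\|Q\|=1}\mathbb P(|u_iQv_j|\le s)\to0\qquad(s\to0).$$

A union bound therefore gives $s>0$, depending only on $L$ and $\delta$, such that $|u_iQ_Av_j|\ge s\|Q_A\|$ for all invertible listed $A$, with probability at least $1-\delta$. On this event $\|Q_A\|\le C_L\sigma/s$. The second identity in (12) completes the proof. ∎

#### Expansion

**Lemma 7.** *For every $\delta>0$ there is $\eta>0$ such that w.h.p. every partition of $S$ into two parts of size at least $\delta n$ has at least $\eta n$ crossing edges.*

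*Proof.* Write $G=G_0\cup G_1$, where $G_0$ has parameter $c-\varepsilon>c^*$, and $G_1$ is independent of it with edge probability at least $\varepsilon/n$. Let $S_0=S(G_0)\subset S$. For small $\varepsilon$, w.h.p. $|S\setminus S_0|\le\delta n/2$. The graph $G_0[S_0]$ has $o(n)$ components w.h.p., because its components in the local limit are infinite.

A partition violating the lemma induces a partition of $S_0$ with parts of size at least $\delta n/2$ and fewer than $\eta n$ crossing edges in $G_0$. Such a partition is specified by its crossing edges and one bit per component. Since $|G_0|\le Cn$ w.h.p., there are at most $\exp(C\eta\log(1/\eta)\,n+o(n))$ such partitions.

Take $\eta\le\delta/8$. All but $o(n)$ vertices of $G_0[S_0]$ are non-isolated, so each part spans at least $\delta n/8$ edges. By Cauchy–Schwarz and $\sum_v\deg(v)^2\le Cn$, each part contains at least $\delta'n$ rows and $\delta'n$ columns, where $\delta'>0$ does not depend on $\eta$.

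For a fixed partition, Chernoff's bound shows that $G_1$ has fewer than $\varepsilon\delta'^2n/2$ crossing edges with probability at most $\exp(-\varepsilon\delta'^2n/8)$. A union bound proves the lemma for small $\eta$. ∎

Define $S^0=S$, and obtain $S^{t+1}$ from $S^t$ by adding every vertex with at least $r$ neighbors in $S^t$.

**Lemma 8.** *For a uniform vertex $v$, $\ \lim_{t\to\infty}\limsup_n\mathbb P(v\in W\setminus S^t)=0$.*

*Proof.* Work on the tree, and explore downward from a root in $W$ along supported incoming edges. Stop at any vertex with at least $r+1$ supported edges from its children, since it lies in $S$. At a vertex with exactly $r$ such edges, continue to those children.

Depending on its type, an explored vertex continues with probability $\kappa(\lambda_1)/r$ or $\kappa(\lambda_2)/r$. The exploration is a branching process whose mean over two generations is $\kappa(\lambda_1)\kappa(\lambda_2)$. This is less than one by Lemma 1, so the process is almost surely finite. If it has depth $t$, the root lies in $S^t$. ∎

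#### Proof of parts (b) and (c)

All but $o(n)$ vertices $v\in S$ have $|N_v|\ge r$, w.h.p. For these vertices, let $K_v$ consist of the first $r$ elements of $N_v$. Given $X'=U'V'$, define, for rows $i$ and columns $j$,

$$M_i=V_{K_i}(V'_{K_i})^{-1},\qquad M_j=U_{K_j}^{-1}U'_{K_j}.$$

Put $M_v=0$ at the remaining vertices of $S$. Direct multiplication gives

$$M_j-M_i=U_{K_j}^{-1}\,(X'-X)_{K_jK_i}\,(V'_{K_i})^{-1},\tag{13}$$

$$u'_i-u_iM_i=(X'-X)_{iK_i}(V'_{K_i})^{-1},\qquad M_jv'_j-v_j=U_{K_j}^{-1}(X'-X)_{K_jj}.\tag{14}$$

For a single matrix $M$, to be chosen below, set $d_i=u'_i-u_iM$ and $d_j=Mv'_j-v_j$. Then for all $i,j$,

$$X'_{ij}-X_{ij}=d_iv'_j+u_id_j.\tag{15}$$

*Part (b).* Call an edge $ij$ of $G[S]$ *good* if $K_i$ and $K_j$ are defined and $N_j\times N_i$ is uniquely completable. By Lemma 6, w.h.p. all but $o(n)$ edges are good. By Lemma 7, one component $R_0$ of the good edges contains all but $o(n)$ vertices of $S$. Otherwise the components could be grouped into two linear-sized parts with $o(n)$ crossing edges.

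Let $X'=U'V'$ be any completion. On a good edge, $X'_{K_jK_i}=X_{K_jK_i}$ is invertible, so $M_i$ is defined and (13) gives $M_i=M_j$. Let $M$ be the common value on $R_0$. By (14), $d_v=0$ on $R_0$.

Suppose a vertex has a set $K$ of $r$ neighbors on which $d=0$. Applying (15) to these $r$ observed entries shows that $d=0$ at the vertex too. Indeed, $U_K$ is invertible when $K$ consists of rows, and $V'_K$ is invertible when $K$ consists of columns, because $MV'_K=V_K$.

Let $R$ be the closure of $R_0$ under this rule. It does not depend on the completion. By (15), the submatrix indexed by $R$ is uniquely completable.

For each fixed $t$, only $o(n)$ vertices lie within distance $t$ of $S\setminus R_0$. Thus $R$ contains all but $o(n)$ vertices of $S^t$. By Lemma 8, it contains all but $o(n)$ vertices of $W$, so $R\cap W$ indexes a submatrix of the required dimensions. By Lemma 3, the expected fraction of finitely completable entries tends to $xy$. Hence w.h.p. only $o(n^2)$ of them lie outside this submatrix.

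*Part (c).* Let $X'$ be the posterior draw, and let $M$ be the entrywise median of $(M_v)_{v\in S}$. Fix a small $\delta>0$, and take $\eta$ from Lemma 7. By Lemma 6, (13) and Markov's inequality, there is $C_1$ such that, with probability at least $1-\delta-o(1)$, all but $\eta n/2$ edges of $G[S]$ satisfy

$$\|M_i-M_j\|_{\max}\le C_1\sigma.\tag{16}$$

Let $f(v)$ be one coordinate of $M_v-M$. Suppose that $f>s$ at $\delta n$ or more vertices. Every level in $(0,s)$ then splits $S$ into two parts of size at least $\delta n$. So at least $\eta n/2$ edges satisfying (16) cross that level. Integrating over the levels gives

$$s\,\eta n/2\le C_1\sigma|G|.$$

Thus $s$ is at most a constant multiple of $\sigma$. The same argument applies to $-f$ and to every coordinate. Since $\delta$ is arbitrary, a uniform vertex $v$ satisfies $\mathbf 1_{v\in S}(M_v-M)=O_P(\sigma)$. By (14), $\mathbf 1_{v\in S}\,d_v=O_P(\sigma)$.

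We extend this to each fixed $S^t$ by induction. Cauchy–Schwarz shows that a set of expected size $\delta n$ has at most $C\sqrt\delta\,n$ neighbors in expectation. So if $\mathbf 1_{v\in S^t}d_v=O_P(\sigma)$, the same bound holds simultaneously for all neighbors in $S^t$ of a uniform vertex. Apply (15) to $r$ such neighbors and invert $V'_K$ or $U_K$. This gives $\mathbf 1_{v\in S^{t+1}}d_v=O_P(\sigma)$.

Lemma 8 now yields $\mathbf 1_{v\in W}d_v=O_P(\sigma)$. By (15),

$$\mathbf 1_{e\subset W}(X'_e-X_e)=O_P(\sigma).$$

Since $\mathbb P(e\subset W)\to xy$, part (c) follows. This completes the proof of Theorem 1. ∎

### 3.2 Proof of Corollary 1

When $\alpha=1$, the largest solution of (2) has $x=y$. With $\lambda=cx$, we have $x=F(\lambda)$ and

$$\Delta(c)=\lambda F(\lambda)-2rF_+(\lambda).$$

The ratio $\lambda F(\lambda)/F_+(\lambda)$ is the mean of a $\mathrm{Poi}(\lambda)$ variable conditioned to be at least $r+1$. It increases strictly from $r+1$ to infinity, so it equals $2r$ exactly once. By Lemma 1, $\Delta(c^*)=0$ with $x>0$. This gives the formula for $c^*$ and the size of the jump.

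For $c<c^*$, both claims were established in the proof of part (a).

For $c>c^*$, equation (7) shows that $|G[W]|>r|W|$ w.h.p., so $G$ contains a circuit. The bound (8) holds at any fixed density, so this circuit has $\Omega(n)$ vertices. It lies in the $(r+1)$-core, because its minimum degree is at least $r+1$.

Finally, every directed edge of the core is $t$-supported for all $t$, by induction. The core is therefore contained in $W$, and all but $o(n)$ of its vertices lie in the set $R$ from the proof of part (b). ∎
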